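# Continuous Recourse with Values in Banach Spaces in N-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N$-stage stochastic program with convex constraints is considered in which the decisions lie in arbitrary Banach spaces. Continuous nonanticipative recourse functions are shown to give the same infimum as essentially bounded measurable ones. The distribution is assumed laminary (uniformly so, if its support is not compact), the constraints strictly feasible, and the cost convex with suitable summable upper bounds. The constraint multifunctions must either be uniformly continuous on bounded sets or, on a compact metrizable support, be lower semicontinuous and scalarly upper semicontinuous along bounded sequences. This provides an extension asked for by Rockafellar and Wets in 1974. Their closed graph condition can replace the scalar condition exactly in finite dimensions, and its weak analogue can do so exactly in reflexive spaces. For compact supports and upper semicontinuous costs with summable bounds, strict feasibility is replaced by an error bound. Every feasible finite-dimensional linear system with a fixed matrix and continuous right side satisfies this bound.

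## 1. Introduction

Let $\Xi_1,\dots,\Xi_N$ be spaces of observations, either all metric or all compact Hausdorff. Let $\sigma$ be a Radon probability measure on their product, and let $\Xi$ be its support. In stage $k$ one observes $\xi_k\in\Xi_k$ and then takes a decision in a real Banach space $X_k$, which need be neither separable nor reflexive. We give $X=X_1\times\cdots\times X_N$ the maximum norm $|\cdot|$ and write $B$ for its closed unit ball. A superscript $k$ indicates truncation to the first $k$ components. Thus $\xi^k=(\xi_1,\dots,\xi_k)$, and $S^k=\{\xi^k\mid\xi\in S\}$ for $S\subset\Xi$.

A function $x:S\to X$ is *nonanticipative* if it can be written as
$$x(\xi)=(x_1(\xi^1),\dots,x_N(\xi^N)).\tag{1.1}$$
Let $\mathcal L^\infty$ consist of the strongly measurable, essentially bounded functions $\Xi\to X$, with essential supremum norm $\|\cdot\|$. Let $\mathcal N_\infty$ consist of those that are nonanticipative on some set of full measure. Let $\mathcal N_{\mathcal C}$ consist of the bounded functions (1.1) on $\Xi$ with each $x_k$ continuous on $\Xi^k$.

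The constraints are
$$x(\xi)\in C\cap D(\xi),\qquad C=C_1\times\cdots\times C_N,\qquad D(\xi)=D_1(\xi)\cap\cdots\cap D_m(\xi),\tag{1.2}$$
where the sets $C_k\subset X_k$ and $D_i(\xi)\subset X$ are nonempty, closed and convex. A function is *feasible* if (1.2) holds almost everywhere. The *strictly feasible* functions form the set
$$\mathcal W=\{x\in\mathcal L^\infty\mid \text{for some }\epsilon>0,\ x(\xi)\in C\text{ and }x(\xi)+\epsilon B\subset D(\xi)\text{ a.e.}\}.$$
No interior point of $C$ is required. The cost is
$$F(x)=\int_\Xi f(\xi,x(\xi))\,d\sigma .$$
Here $f:\Xi\times X\to(-\infty,+\infty]$ has $f(\xi,u)=+\infty$ for $u\notin C\cap D(\xi)$, and $f(\xi,x(\xi))$ is assumed measurable for each $x\in\mathcal L^\infty$. We put $F(x)=+\infty$ when the positive part of the integrand is not summable. The question is whether
$$\inf\{F(x)\mid x\in\mathcal N_\infty\}=\inf\{F(x)\mid x\in\mathcal N_{\mathcal C}\}.\tag{1.3}$$

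Rockafellar and Wets [13, Theorem 2] proved (1.3) for $C=X=R^n$, compact $\Xi$, and measures that they called laminary. They assumed that $f(\xi,\cdot)$ is convex and lower semicontinuous, that $f$ has a local summability property, that $D$ is lower semicontinuous with closed graph and values having interior points, and that $\mathcal W\cap\mathcal N_\infty\ne\emptyset$. With optimal control in mind, they asked for a version in Banach spaces, noting that their arguments depend on finite dimensionality.

For $N=1$, where nonanticipativity imposes nothing, much more is known. Integral functionals on continuous $R^n$-valued functions are treated by Rockafellar [12], Bouchitté and Valadier [4], and Perkkiö [10, 11]. Garrido, Pérez-Aros and Vilches [6, Theorem 3.4] interchange integration and minimization over continuous functions with values in any Banach space, when the epigraph of $f(\xi,\cdot)$ is closed, convex and lower semicontinuous in $\xi$. Walkup and Wets [15] obtained continuous decision rules for a class of linear problems. Such results cannot simply be applied stage by stage. The constraints induced on early decisions are intersections of projections of the sets $D(\xi)$, and their continuity is the point at issue. We know of no earlier extension of the theorem of [13] to Banach spaces for $N>1$.

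We give such an extension and determine in which spaces the usual notions of continuity of $D$ suffice. We also relax three other hypotheses of [13]: compactness of the support, convexity of the cost, and the existence of interior points.

Each $\Xi^k$ is a paracompact uniform space. Entourages $V$ are taken open and symmetric, and $V[\xi]=\{\eta\mid(\xi,\eta)\in V\}$. In the metric case one may think of $V[\xi]$ as a ball of fixed radius. We call $\sigma$ *laminary* if the following hold for $1\le k<N$.

**(L1)** If $S\subset\Xi$ is sigma-compact and of full measure, then for almost every $h\in S^k$,
$$\{\xi\in S\mid\xi^k=h\}\ \text{ is dense in }\ \{\xi\in\Xi\mid\xi^k=h\}.\tag{1.4}$$

**(L2)** For each entourage $V$ of $\Xi^{k+1}$ there is an entourage $V'$ of $\Xi^k$ such that, for all $h\in\Xi^{k+1}$, the projection of $V[h]$ contains $V'[h^k]$.

A compactly supported measure that is laminary in the sense of [13] has these properties (Proposition 1). So does any measure equivalent to a product of Radon measures, compactly supported or not: its support is a product, which gives (L2), and Fubini's theorem gives (L1).

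One of two continuity conditions will be imposed on the constraints.

**(K)** $\Xi$ is compact and metrizable, each $D_i$ is lower semicontinuous, and whenever $\xi^{(j)}\to\xi$ and $u^{(j)}\in D_i(\xi^{(j)})$ is a bounded sequence,
$$\limsup_j\,\langle y,u^{(j)}\rangle\le\sup\{\langle y,u\rangle\mid u\in D_i(\xi)\}\qquad\text{for all }y\in X^*.\tag{1.5}$$

**(U)** For all $\rho,\delta>0$ there is an entourage $V$ of $\Xi$ such that $D_i(\eta)\cap\rho B\subset D_i(\xi)+\delta B$ for all $i$ and all $(\xi,\eta)\in V$.

Conditions like (1.5) are familiar from the theory of slice convergence [2], and for reflexive $X$ the continuity in (K) is that of Mosco. Condition (U) is uniform continuity in the sense of Attouch and Wets [1]. Either condition makes the graph of $D_i$ closed, so a feasible continuous function satisfies (1.2) at *every* point of $\Xi$.

For the cost we use the following conditions, the second of which implies the first.

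**(F1)** For each $\epsilon>0$ there is a summable $\alpha$ such that $f(\xi,u)\le\alpha(\xi)$ whenever $u\in C$, $|u|\le1/\epsilon$ and $u+\epsilon B\subset D(\xi)$.

**(F2)** Each $f(\xi,\cdot)$ is upper semicontinuous relative to $C\cap D(\xi)$. For each $\rho$ there is a summable $\alpha$ such that $f(\xi,u)\le\alpha(\xi)$ for $u\in C\cap D(\xi)\cap\rho B$.

**THEOREM 1.** *Let $\sigma$ be laminary, let* (K) *or* (U) *hold, and let $\bar x\in\mathcal W\cap\mathcal N_\infty$.*

(a) *For each $\delta>0$ there is a feasible $x\in\mathcal N_{\mathcal C}$ with $\|x\|\le\|\bar x\|+\delta$ that equals $\bar x$ outside a set of measure less than $\delta$.*

(b) *Under* (F1), *$\inf\{F(x)\mid x\in\mathcal N_{\mathcal C}\}\le F(\bar x)$. If moreover each $f(\xi,\cdot)$ is convex, or if* (F2) *holds, then* (1.3) *is valid.*

(c) *Under* (U), *$\mathcal W\cap\mathcal N_{\mathcal C}\ne\emptyset$. Under* (K), *this is so if and only if $\mathcal W$ contains a continuous function, nonanticipative or not.*

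(d) *Some bounded, measurable, nonanticipative function on $\Xi$ satisfies* (1.2) *everywhere and equals $\bar x$ almost everywhere.*

This contains the conclusions on continuous recourse in [13, Theorem 2]. To see it, replace each $\Xi_k$ by the projection of $\Xi$, and take $C=X$ and $D(\xi)=\operatorname{cl}\operatorname{dom}f(\xi,\cdot)$. Proposition 1 below gives (U), and Theorem 1 and Proposition 4 of [13] give the measurability and (F1). The finite-dimensional version of (d) in [13] does not need $\bar x$ to be strictly feasible; we extend it only for strictly feasible $\bar x$.

For compact $\Xi$, interior points can be dispensed with. Measure the violation of the constraints by
$$v(x)=\max_i\ \sup_{\xi\in\Xi}\ \operatorname{dist}(x(\xi),D_i(\xi)).$$
Call the constraints *stable* if for all $\rho,\epsilon>0$ there is a $\delta>0$ with the following property: each $C$-valued $x\in\mathcal N_{\mathcal C}$ with $\|x\|\le\rho$ and $v(x)<\delta$ lies within $\epsilon$ of a feasible element of $\mathcal N_\infty$. Only a *measurable* correction is required. Related error bounds in $\mathcal L^p$, $p<\infty$, were used by Dentcheva and Ruszczyński [5] to derive optimality conditions.

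**THEOREM 2.** *Let $\sigma$ be laminary with compact support, let* (K) *or* (U) *hold, and let the constraints be stable. Then for each feasible $\bar x\in\mathcal N_\infty$ and $\delta>0$ there is a feasible $x\in\mathcal N_{\mathcal C}$ with*
$$\|x\|\le\|\bar x\|+\delta,\qquad\sigma\{\xi\mid|x(\xi)-\bar x(\xi)|>\delta\}<\delta .$$
*If* (F2) *holds as well, then* (1.3) *is valid.*

Strictly feasible constraints are stable, and they may be combined with linear state equations (Proposition 6 and the remark after it). The next case needs neither strict feasibility nor relatively complete recourse.

**COROLLARY.** *Let $C=X=R^n$ and $D(\xi)=\{u\mid Au\le b(\xi)\}$, where $A$ is a fixed matrix with nonzero rows and $b$ is continuous. If $\sigma$ is laminary with compact support and* (F2) *holds, then* (1.3) *is valid.*

The last theorem shows that (1.5) is forced by the problem. Among closed multifunctions with a uniformly interior continuous selection, every failure of (1.5) yields a counterexample.

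**THEOREM 3.** *Let $Y$ be a Banach space with closed unit ball $B_Y$.*

(a) *Let $E$ be a convex-valued multifunction with closed graph from a compact metric space $\Theta$ to $Y$. Suppose that $p(t)+\epsilon B_Y\subset E(t)$ for all $t$, for some continuous $p$ and some $\epsilon>0$, and that $E$ violates* (1.5). *Then there are a distribution of $\xi_1\in\Theta$ and a closed half-space $H\subset Y$ with the following property. If $N=2$, $C=X=Y\times Y$, $\xi_2\in\{0,1\}$ is an independent fair coin, and*
$$D(\xi_1,0)=E(\xi_1)\times Y,\qquad D(\xi_1,1)=H\times Y,$$
*then $\mathcal W\cap\mathcal N_\infty\neq\emptyset$, but no element of $\mathcal N_{\mathcal C}$ is feasible.*

(b) *Consider the problems in which every $X_k$ is $Y$. Theorem* 1(b) *remains true with* (1.5) *replaced by closedness of the graphs of the $D_i$ if and only if $\dim Y<\infty$. It remains true with* (1.5) *replaced by closedness of the graphs for the weak topology of $X$ if and only if $Y$ is reflexive.*

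The examples proving (b) satisfy the assumptions (A1)–(A6) of [13], with $R^n$ replaced by $X$. The literal extension of that theorem is therefore false for every infinite-dimensional $Y$. The role of reflexivity parallels the results of Beer and Borwein [3] on Mosco convergence.

**EXAMPLE.** Let $0=t_0<\cdots<t_N$, and let $\xi_k$ be the increment path of a Brownian motion $\beta$ on $[t_{k-1},t_k]$, with the uniform metric. For $k<N$ let $X_k=L^2([t_k,t_{k+1}];R^l)$, and let $C_k$ consist of the controls with values in a given closed convex set. Put $X_N=\{0\}$. On $[t_1,t_N]$ the state solves
$$\dot z=Az+Gu+\varphi(\beta(t))$$
from a fixed initial point, where $A,G$ are matrices and $\varphi$ is bounded and uniformly continuous. Let $D(\xi)$ be defined by $g(\xi,u):=\max_t\kappa(z(t))\le0$, with $\kappa$ convex and Lipschitz. Then $g$ is convex and uniformly Lipschitz in $u$, and it is uniformly continuous in $\xi$, uniformly in $u$.

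Suppose some $C$-valued $\bar x\in\mathcal N_\infty$ has $g(\xi,\bar x(\xi))\le-\gamma<0$ almost surely. Then $\bar x\in\mathcal W$. For every $\xi$, a value of $\bar x$ at a nearby path gives a point $u_\xi$ with $|u_\xi|\le\|\bar x\|$ and $g(\xi,u_\xi)\le-\gamma/2$. If $g(\xi,u)\le\lambda\gamma/2$ with $0<\lambda\le1$, then $(1-\lambda)u+\lambda u_\xi\in D(\xi)$, and (U) follows. Thus Theorem 1 applies, although $\Xi$ is not compact and $C$ may have no interior.

**COUNTEREXAMPLE 1.** Stability cannot be omitted from Theorem 2. Let $N=2$, let $\xi_1$ be constant, and let $\xi_2=s$ be uniform on $[-1,1]$. Take
$$C=(-\infty,0]\times[-1,1],\qquad D(s)=\{(u_1,u_2)\mid u_1\ge|s|-su_2\}.$$
Then (U) holds, but the only feasible element of $\mathcal N_\infty$, up to null sets, is $(0,\operatorname{sign}s)$.

**COUNTEREXAMPLE 2.** On a noncompact support, the uniformity in (U) cannot be omitted. Let $\xi_1$ be uniform on $[0,1]$, and let $\xi_2$ independently take the value $j=1,2,\dots$ with probability $2^{-j}$. Let $X_1=R$, $X_2=\{0\}$ and $C=X$. Enumerate the rationals of $[0,1]$ as $r_j$, and put
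$$g_j(t)=\max\{0,1-2^{j+2}|t-r_j|\},\qquad D(t,j)=[g_j(t),\infty).$$
Let $f(\xi,u)=u$ on $D(\xi)$. Here $D$ is continuous in the Hausdorff distance, and the constant $2$ lies in $\mathcal W$. The feasible function $\sup_jg_j$ costs at most $1/2$, whereas a feasible continuous function is at least $1$ everywhere.

**COUNTEREXAMPLE 3.** Let $N=1$, $\Xi=\{0,1,\frac12,\dots\}$, $\sigma\{1/j\}=2^{-j}$, and $C=X=\ell^2$ with basis $(e_j)$. Put $D(0)=X$ and $D(1/j)=\{u\mid\langle e_j,u\rangle\ge0\}$. Then (K) holds, and $\bar x(1/j)=e_j$ defines an element of $\mathcal W$. Every continuous $x$ has $\langle e_j,x(1/j)\rangle\to0$, so the condition in Theorem 1(c) is not automatic.

Now let $f(0,\cdot)=0$ and $f(1/j,u)=4^j\max\{0,1-\langle e_j,u\rangle\}$ on $D(1/j)$. Then $F(\bar x)=0$, while $F\equiv+\infty$ on $\mathcal N_{\mathcal C}$. Assumption (A6) of [13] asks only that $f(\cdot,u)$ be summable on $O$, for $u\in O'$, when $f$ is finite on an open set $O\times O'$. It holds here, because such an $O$ is finite whenever $O'\neq\emptyset$. Hence (A6) cannot replace (F1).

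## 2. Preparatory Results

The central result of this section is Proposition 3. It smooths a recourse function without reference to $D$, so that induced constraints never have to be formed.

**PROPOSITION 1.** *Let $\Xi$ be compact.*

(i) *If $\sigma$ is laminary in the sense of* [13], *then* (L1) *and* (L2) *hold.*

(ii) *If $\dim X<\infty$ and each $D_i$ is lower semicontinuous with closed graph, then* (U) *holds.*

*Proof.* (i) Condition (a) of [13] includes (L1). Condition (b) says that the projections $\Xi\to\Xi^k$ are open, and hence so are the projections $\Xi^{k+1}\to\Xi^k$.

If (L2) failed for $V$, compactness would give nets $h_\nu\to h$ in $\Xi^{k+1}$ and $g_\nu\to h^k$ in $\Xi^k$, with $g_\nu$ outside the projection of $V[h_\nu]$. Take an open $O\ni h$ with $O\times O\subset V$. Eventually $h_\nu\in O$ and $g_\nu\in O^k$, a contradiction.

(ii) Otherwise there would be an index $i$, a number $\delta>0$, and nets $\xi_\nu\to\xi$, $\eta_\nu\to\xi$, $u_\nu\to u$ with $u_\nu\in D_i(\eta_\nu)$ and $\operatorname{dist}(u_\nu,D_i(\xi_\nu))\ge\delta$. The closed graph gives $u\in D_i(\xi)$, contradicting lower semicontinuity. ∎

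Call a set $S\subset\Xi$ of full measure *saturated* if (1.4) holds for all $k<N$ and *all* $h\in S^k$. The next fact is [13, Proposition 6]. We recall the argument to show that compactness plays no part in it.

**PROPOSITION 2.** *Under* (L1), *every set of full measure contains a saturated set.*

*Proof.* Start with a sigma-compact subset $S_N$ of full measure. For $k=N-1,\dots,1$, choose a sigma-compact set $T_k\subset(S_{k+1})^k$ of full measure at whose points $S_{k+1}$ satisfies (1.4). Put $S_k=\{\xi\in S_{k+1}\mid\xi^k\in T_k\}$, which is again sigma-compact and of full measure.

At step $k$ and at each subsequent step, a fiber $\{\xi\in S_{k+1}\mid\xi^k=h\}$ is either kept whole or removed whole. Thus $S_1$ is saturated. ∎

If $w$ is nonanticipative and continuous on a compact set $L$, then $w_k$ is continuous on $L^k$, because $L\to L^k$ is a quotient map. In particular, by Lusin's theorem, the $k$th component of an element of $\mathcal N_\infty$ is almost everywhere equal to a Borel function of $\xi^k$.

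We shall use Michael's theorem [9, Theorem 3.2″]: a lower semicontinuous multifunction from a paracompact Hausdorff space to the nonempty closed convex subsets of a Banach space has a continuous selection. The idea of extending a function from a Lusin set one stage at a time comes from [13].

**PROPOSITION 3 (Nonanticipative Smoothing).** *Let $\sigma$ be laminary and $S$ saturated. Let $w:S\to C$ be nonanticipative, and continuous relative to a compact, possibly empty, set $L\subset S$. Let $V$ be an entourage of $\Xi$ and $r>0$. Then there are continuous functions $x_k:\Xi^k\to C_k$ such that the function* (1.1) *equals $w$ on $L$ and satisfies*
$$x(\xi)\in\operatorname{co}w(S\cap V[\xi])+rB\qquad\text{for every }\xi\in\Xi.\tag{2.1}$$

*Proof.* Put $V_N=V$, and obtain $V_{k-1}$ from $V_k$ by (L2). For $k\ge2$ these entourages have the following property:
$$\text{if }h\in\Xi^k\text{ and }g\in S^{k-1}\cap V_{k-1}[h^{k-1}],\text{ then }g\text{ has an extension }g'\in S^k\cap V_k[h].\tag{2.2}$$
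Indeed, by (L2) the open set $\{\eta\in\Xi\mid\eta^k\in V_k[h]\}$ contains a point with $\eta^{k-1}=g$. By saturation it contains such a point of $S$.

For $h\in\Xi^k$ define the convex set
$$G_k(h)=\operatorname{co}\{w^k(g)\mid g\in S^k\cap V_k[h]\}+\{b\in X^k\mid|b|<r\}.$$
The graph of $G_k$ is open. It is a union of products of a set $V_k[g_1]\cap\cdots\cap V_k[g_l]$ with the open $r$-ball about a convex combination of $w^k(g_1),\dots,w^k(g_l)$.

We construct the $x_k$ in order, so that $x^k(h)\in G_k(h)$ on $\Xi^k$ and $x^k=w^k$ on $L^k$. For $k=N$ this is the assertion. Given the earlier components, if any, let
$$T(h)=\{u\in C_k\mid(x^{k-1}(h^{k-1}),u)\in G_k(h)\},\qquad h\in\Xi^k.$$
These sets are convex, and the graph of $T$ is open in $\Xi^k\times C_k$.

They are also nonempty. For $k=1$ this follows from the density of $S^1$ in $\Xi^1$. For $k>1$, the induction hypothesis gives a representation
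$$x^{k-1}(h^{k-1})=\sum_j\lambda_jw^{k-1}(g_j)+b,\qquad g_j\in S^{k-1}\cap V_{k-1}[h^{k-1}],\quad|b|<r,$$
with convex weights $\lambda_j$. Extend each $g_j$ to $g_j'$ by (2.2), and put $u=\sum_j\lambda_jw_k(g_j')\in C_k$. Since $w$ is nonanticipative,
$$(x^{k-1}(h^{k-1}),u)=\sum_j\lambda_jw^k(g_j')+(b,0)\in G_k(h).$$

Next apply Michael's theorem to the multifunction equal to $\{w_k(h)\}$ on $L^k$ and to $C_k$ elsewhere. This gives a continuous $e:\Xi^k\to C_k$ equal to $w_k$ on $L^k$. The open set $O=\{h\mid e(h)\in T(h)\}$ contains $L^k$. Together with the open sets
$$O_u=\{h\notin L^k\mid u\in T(h)\},\qquad u\in C_k,$$
it covers $\Xi^k$. Take a subordinate locally finite partition of unity $\phi,(\phi_u)$, and set
$$x_k(h)=\phi(h)e(h)+\sum_u\phi_u(h)u .$$
Then $x_k$ is continuous, $x_k(h)\in T(h)$ by convexity, and $x_k=w_k$ on $L^k$. ∎

Under (K), the functions in (2.1) approach the constraint sets only in a weak, pointwise sense as $V$ and $r$ shrink. Convex combinations will turn this into uniform approximation in norm. The device is a standard variant of Mazur's theorem, closely related to Simons's inequality [14].

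**PROPOSITION 4.** *Let $Z$ be compact Hausdorff and $s:Z\to(-\infty,+\infty]$ lower semicontinuous. Let $(a_j)$ be a uniformly bounded sequence of continuous real functions on $Z$ with $\limsup_ja_j\le s$ pointwise. Then for each $\delta>0$ some finite convex combination $a$ of the $a_j$ satisfies $a<s+\delta$ everywhere.*

*Proof.* The continuous functions $b$ with $b<s+\delta$ form a nonempty open convex set, which is preserved by subtraction of nonnegative continuous functions. If it missed $\operatorname{co}\{a_j\}$, separation would give a Radon probability measure $\mu$ with $\int b\,d\mu\le\int a_j\,d\mu$ for all such $b$ and all $j$. Taking the supremum over $b$ and using Fatou's lemma, we would obtain
$$\int s\,d\mu+\delta\le\limsup_j\int a_j\,d\mu\le\int s\,d\mu .$$
This is impossible, since the middle term is finite. ∎

The next result needs no constraint qualification.

**PROPOSITION 5 (Approximate Feasibility).** *Let $\sigma,S,w,L$ be as in Proposition* 3, *with $w$ bounded and $w(\xi)\in D(\xi)$ on $S$. Assume* (K) *or* (U). *Let $z:\Xi\to X$ be bounded and uniformly continuous, and let $\delta>0$. Then there is a $C$-valued $x\in\mathcal N_{\mathcal C}$ with $v(x)<\delta$ such that*
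$$x=w\text{ on }L,\qquad\|x-z\|\le\sup_S|w-z|+\delta.\tag{2.3}$$

*Proof.* Take $r\le\delta/3$, and take $V$ so small that $|z(\xi)-z(\eta)|\le\delta/3$ for $(\xi,\eta)\in V$. By (2.1), any function furnished by Proposition 3 for such $r$ and $V$ is a $C$-valued element of $\mathcal N_{\mathcal C}$ satisfying (2.3). The same is true of convex combinations of such functions. It remains to arrange that $v(x)<\delta$.

Under (U), shrink $V$ so that $w(\eta)\in D_i(\xi)+(\delta/3)B$ whenever $\eta\in S\cap V[\xi]$. Then (2.1) and convexity give $v(x)\le2\delta/3$.

Under (K), let $d$ be a metric for $\Xi$. Obtain $x^{(j)}$ as above, with $r\le1/j$ and $V\subset\{d<1/j\}$. Let $B^*$ be the dual unit ball with its weak\* topology. On the compact space $Z=\{1,\dots,m\}\times\Xi\times B^*$ put
$$a_j(i,\xi,y)=\langle y,x^{(j)}(\xi)\rangle,\qquad s(i,\xi,y)=\sup\{\langle y,u\rangle\mid u\in D_i(\xi)\}.$$
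The pairing is jointly continuous on $B^*\times X$. Hence the $a_j$ are continuous, and $s$ is lower semicontinuous because the $D_i$ are. The $a_j$ are uniformly bounded by (2.3).

Fix $(i,\xi,y)$. By (2.1) there is an $\eta^{(j)}\in S$ with $d(\eta^{(j)},\xi)<1/j$ and
$$a_j(i,\xi,y)\le\langle y,w(\eta^{(j)})\rangle+1/j .$$
Thus (1.5) gives $\limsup_ja_j\le s$. By Proposition 4, some convex combination $x$ of the $x^{(j)}$ satisfies
$$\operatorname{dist}(x(\xi),D_i(\xi))=\sup_{y\in B^*}\{\langle y,x(\xi)\rangle-s(i,\xi,y)\}\le\delta/2$$
for all $i$ and $\xi$. ∎

We turn to criteria for stability. For a convex set $E\subset X$ and $0<t\le1$,
$$u+\epsilon B\subset E\ \text{ and }\ \operatorname{dist}(z,E)<t\epsilon\quad\text{imply}\quad(1-t)z+tu\in E.\tag{2.4}$$
Indeed, write $z=e+b$ with $e\in E$ and $|b|<t\epsilon$. The point in question is then $(1-t)e+t\,(u+(1-t)b/t)$.

**PROPOSITION 6.** *Let $0\le l\le m$, and suppose that the constraints $C,D_1,\dots,D_l$ are stable, as is automatic for $l=0$. Suppose that for some $\epsilon>0$ a feasible $\bar x\in\mathcal N_\infty$ has $\bar x(\xi)+\epsilon B\subset D_i(\xi)$ almost everywhere for all $i>l$. Then the whole system is stable.*

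*Proof.* Fix $\rho$ and $t\in(0,1)$. Let $x\in\mathcal N_{\mathcal C}$ be $C$-valued with $\|x\|\le\rho$. If $v(x)$ is below a threshold depending only on $\rho$ and $t$, then $v(x)<t\epsilon/2$, and some $x'\in\mathcal N_\infty$ within $t\epsilon/2$ of $x$ satisfies the constraints $C,D_1,\dots,D_l$.

By (2.4), the function $(1-t)x'+t\bar x$ is feasible. Its distance from $x$ is at most $t(\epsilon+\rho+\|\bar x\|)$, and $t$ is arbitrary. ∎

*Remark.* Let $\Xi$ be compact, and write $x_k=(u_k,z_k)$, with $C_k$ restricting only $u_k$. Let $D_1$ express the equations
$$z_k=T_k(x^{k-1},u_k)+b_k(\xi^k),\qquad k=1,\dots,N,$$
where the $T_k$ are bounded linear operators and the $b_k$ are continuous. Then $D_1$ is a continuous translate of a fixed subspace, so it satisfies (U). Keeping the controls $u_k$ and recomputing the states $z_k$ changes $x$ by at most a constant times its violation. Hence $C,D_1$ are stable.

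The last proposition combines the classical device of induced constraints with Hoffman's theorem [7]. That theorem states that, whenever $\{u\mid Au\le c\}$ is nonempty, the distance of a point from this set is at most a constant, depending only on $A$, times the largest violation of the inequalities. Below, $\mathbf 1$ is a vector of ones.

**PROPOSITION 7.** *Let $X=R^n$, and let $A=(A_1,\dots,A_N)$ be a matrix partitioned according to the stages. There is a constant $\kappa$ with the following property. Let $b$ be bounded and measurable, let $\delta\ge0$, and let $\bar x,x\in\mathcal N_\infty$ satisfy $A\bar x\le b$ and $Ax\le b+\delta\mathbf 1$ almost everywhere. Then some $z\in\mathcal N_\infty$ has $Az\le b$ almost everywhere and $\|z-x\|\le\kappa\delta$.*

*Proof.* We prove the statement for functions adapted to any filtration $\mathcal F_1\subset\cdots\subset\mathcal F_N$, with $b$ measurable for $\mathcal F_N$. Let $\mathcal F_0$ be trivial. We use induction on $N$, the case $N=0$ being empty.

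Write $A=(A',A_N)$. Let the rows of a matrix $M$ generate the polyhedral cone $\{\lambda\ge0\mid\lambda A_N=0\}$, scaled so that $M\mathbf 1\le\mathbf 1$. By Farkas's lemma, $A_Nu\le c$ is solvable exactly when $Mc\ge0$.

Let $b'$ be the componentwise essential supremum of the $\mathcal F_{N-1}$-measurable functions that are at most $Mb$ almost everywhere. Since $MA_N=0$,
$$MA'\bar x^{N-1}\le b'\le Mb,\qquad MA'x^{N-1}\le b'+\delta\mathbf 1 .$$
In particular $b'$ is essentially bounded. By induction there is an adapted $z^{N-1}$ within $\kappa'\delta$ of $x^{N-1}$ such that $MA'z^{N-1}\le b'\le Mb$.

The polyhedron $\{u\mid A_Nu\le b-A'z^{N-1}\}$ is therefore nonempty almost everywhere, and $x_N$ violates its inequalities by at most a constant times $\delta$. Let $z_N$ be the Euclidean projection of $x_N$ on this polyhedron. It is $\mathcal F_N$-measurable, and Hoffman's theorem gives the required bound. ∎

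## 3. Derivation of the Main Results

*Proof of Theorem 1.* Let $\rho=\|\bar x\|$. By Proposition 2 there are an $\epsilon>0$ and a saturated set $S$ on which $\bar x$ is nonanticipative and
$$\bar x(\xi)\in C,\qquad|\bar x(\xi)|\le\rho,\qquad\bar x(\xi)+\epsilon B\subset D(\xi).$$
Call $L$ a *Lusin set* if it is a compact subset of $S$ relative to which $\bar x$ is continuous. There are Lusin sets of measure arbitrarily near $1$, and finite unions of Lusin sets are Lusin sets. Part (a), and part (c) under (U), thus follow from the next lemma.

**LEMMA.** *For each Lusin set $L$ and $\delta\in(0,1)$ there is a feasible $x\in\mathcal N_{\mathcal C}$ with $x=\bar x$ on $L$ and $\|x\|\le\rho+\delta$. Under* (U) *it can be taken in $\mathcal W$.*

*Proof.* Under (U), take the entourage $V$ corresponding to the radius $\rho+\epsilon$ and the tolerance $\epsilon/3$. For $\eta\in S\cap V[\xi]$ we have
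$$\bar x(\eta)+\epsilon B\subset D_i(\xi)+(\epsilon/3)B .$$
Comparing support functions gives $\bar x(\eta)+(2\epsilon/3)B\subset D_i(\xi)$. Proposition 3, with $w=\bar x$ and $r=\min\{\delta,\epsilon/3\}$, now yields the required $x$, and $x(\xi)+(\epsilon/3)B\subset D(\xi)$ everywhere.

Under (K) we use successive approximations, as in the proof of Michael's theorem. Choose numbers $\delta_n\in(0,\epsilon]$ with
$$\Big(1+\frac{2\rho+1}{\epsilon}\Big)\sum_n\delta_n\le\delta .$$
We construct $C$-valued functions $x^{(n)}\in\mathcal N_{\mathcal C}$, equal to $\bar x$ on $L$, such that $\|x^{(1)}\|\le\rho+\delta_1$ and
$$v(x^{(n)})<\delta_n,\qquad\|x^{(n+1)}-x^{(n)}\|\le\frac{2\rho+1}{\epsilon}\,\delta_n+\delta_{n+1}.\tag{3.1}$$
These bounds keep every $\|x^{(n)}\|$ at most $\rho+\delta<\rho+1$.

Proposition 5 with $w=\bar x$ and $z=0$ provides $x^{(1)}$. Given $x^{(n)}$, put $t=\delta_n/\epsilon$ and $w=(1-t)x^{(n)}+t\bar x$ on $S$. This function is nonanticipative and equals $\bar x$ on $L$. By (2.4) it satisfies (1.2) on $S$, and $|w-x^{(n)}|\le(2\rho+1)t$ there. Since $\Xi$ is compact, $x^{(n)}$ is uniformly continuous. Proposition 5 with $z=x^{(n)}$ and tolerance $\delta_{n+1}$ therefore provides $x^{(n+1)}$.

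By (3.1) the sequence converges uniformly, and its limit has the stated properties. ∎

*Completion of the Proof of Theorem 1.* (b) Under (K) the functions in the lemma may approach the boundary of $D(\xi)$, where (F1) gives no bound. To control the cost, we average infinitely many of them.

Fix $\delta\in(0,1)$. Let $\alpha_n\ge0$ be a bound from (F1) for the number $\min\{2^{1-n}\epsilon,\,1/(\rho+1)\}$. Choose increasing Lusin sets $L_n$ with
$$\sigma(\Xi\setminus L_n)<\delta/n,\qquad\int_{\Xi\setminus L_n}\alpha_{n+1}\,d\sigma<2^{-n}\delta .$$
Let $x^{(n)}$ now denote the function given by the lemma for $L_n$, and put $x=\sum_{n\ge1}2^{-n}x^{(n)}$. Then $x\in\mathcal N_{\mathcal C}$ is feasible, $\|x\|\le\rho+1$, and $x=\bar x$ on $L_1$. On $L_n$ it is the convex combination
$$x=\sum_{j<n}2^{-j}x^{(j)}+2^{1-n}\bar x .$$
Hence $x(\xi)+2^{1-n}\epsilon B\subset D(\xi)$, and so $f(\xi,x(\xi))\le\alpha_n(\xi)$, for $\xi\in L_n$. Consequently
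$$F(x)\le\int_{L_1}f(\xi,\bar x(\xi))\,d\sigma+\sum_{n\ge1}\int_{L_{n+1}\setminus L_n}\alpha_{n+1}\,d\sigma\le\int_{L_1}f(\xi,\bar x(\xi))\,d\sigma+\delta .$$
By (F1), $f(\xi,\bar x(\xi))$ has summable positive part. The right side therefore tends to $F(\bar x)\in[-\infty,+\infty)$ as $\delta\downarrow0$. This proves the first assertion of (b).

For (1.3), let $x\in\mathcal N_\infty$ have $F(x)<+\infty$, so that $x$ is feasible. As in [13], consider $x_\lambda=(1-\lambda)x+\lambda\bar x$, which lies in $\mathcal W\cap\mathcal N_\infty$ for $0<\lambda<1$. The first assertion, applied to $x_\lambda$, shows that the infimum over $\mathcal N_{\mathcal C}$ is at most $F(x_\lambda)$. Moreover
$$\limsup_{\lambda\downarrow0}F(x_\lambda)\le F(x),$$
either by convexity or by (F2) and Fatou's lemma. Since $\mathcal N_{\mathcal C}\subset\mathcal N_\infty$, (1.3) follows.

(c) Only sufficiency under (K) remains. Let $p\in\mathcal W$ be continuous. Because the graphs are closed, there is an $\epsilon'>0$ with $p(\xi)+\epsilon'B\subset D(\xi)$ for every $\xi$. For $0<\lambda<1$ the multifunctions
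$$D_i'(\xi)=(1-\lambda)D_i(\xi)+\lambda p(\xi)$$
satisfy (K), and $D_i'(\xi)+\lambda\epsilon'B\subset D_i(\xi)$.

Choose $\lambda$ with $\lambda(\rho+\|p\|)\le(1-\lambda)\epsilon$. Then $\bar x+\frac{\lambda}{1-\lambda}(\bar x-p)$ takes its values in $D_i(\xi)$ on $S$, which means that $\bar x(\xi)\in D_i'(\xi)$ there. Proposition 5, applied to the $D_i'$ with tolerance $\lambda\epsilon'/2$, gives a $C$-valued $x\in\mathcal N_{\mathcal C}$ with $x(\xi)+(\lambda\epsilon'/2)B\subset D(\xi)$ everywhere.

(d) Take increasing Lusin sets $L_n$ whose union $P$ has full measure, and corresponding functions $x^{(n)}$ from the lemma. For $\xi\in\Xi$, let $k(\xi)$ be the largest $k$ with $\xi^k\in P^k$. Let $n(\xi)$ be the least $n$ with $\xi^{k(\xi)}\in(L_n)^{k(\xi)}$. If there is no such $k$, put $k(\xi)=0$ and $n(\xi)=1$.

The function $\tilde x(\xi)=x^{(n(\xi))}(\xi)$ is bounded and measurable, satisfies (1.2) everywhere, and equals $\bar x$ on $P$. If $\xi^l\in P^l$, its $l$th component is $\bar x_l(\xi^l)$. If $\xi^l\notin P^l$, then $k(\xi)<l$, and $n(\xi)$ is determined by $\xi^l$. Thus $\tilde x$ is nonanticipative. ∎

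*Proof of Theorem 2.* Let $\rho=\|\bar x\|$, $\delta\in(0,1)$ and $\epsilon_n=2^{-n-2}\delta$. Let $\delta_n\in(0,\epsilon_n]$ correspond to $\rho+1$ and $\epsilon_n$ in the definition of stability.

Lusin's theorem and Propositions 2 and 5 give a $C$-valued $x^{(1)}\in\mathcal N_{\mathcal C}$ with $\|x^{(1)}\|\le\rho+\delta_1$ and $v(x^{(1)})<\delta_1$. It can be chosen equal to $\bar x$ on a compact set $L$ with $\sigma(\Xi\setminus L)<\delta$.

Suppose that $x^{(n)}\in\mathcal N_{\mathcal C}$ is $C$-valued, with $\|x^{(n)}\|\le\rho+1$ and $v(x^{(n)})<\delta_n$. Stability gives a feasible $w\in\mathcal N_\infty$ within $\epsilon_n$ of it. Choose a saturated set on which $w$ is nonanticipative, satisfies (1.2), and has $|w-x^{(n)}|\le\epsilon_n$. Apply Proposition 5 with the empty compact set and $z=x^{(n)}$. This yields a $C$-valued $x^{(n+1)}\in\mathcal N_{\mathcal C}$ with
$$v(x^{(n+1)})<\delta_{n+1},\qquad\|x^{(n+1)}-x^{(n)}\|\le2\epsilon_n .$$
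Since $\sum_n2\epsilon_n=\delta/2$, all the norms stay below $\rho+\delta$, and the construction continues. The uniform limit $x$ is a feasible element of $\mathcal N_{\mathcal C}$ with $|x-\bar x|\le\delta/2$ on $L$. This proves the first assertion.

Now take $\delta=2^{-j}$, $j=1,2,\dots$. The resulting feasible functions are uniformly bounded, and they converge to $\bar x$ almost everywhere by the Borel–Cantelli lemma. Under (F2), Fatou's lemma shows that the upper limit of their costs is at most $F(\bar x)$. Every element of $\mathcal N_\infty$ with cost less than $+\infty$ is feasible, so (1.3) follows. ∎

*Proof of the Corollary.* If no element of $\mathcal N_\infty$ is feasible, both infima are $+\infty$. Otherwise let $D_i(\xi)$ be the half-space given by the $i$th row of the system. These multifunctions satisfy (U), since $b$ is uniformly continuous. They are stable by Proposition 7, so Theorem 2 applies. ∎

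*Proof of Theorem 3.* (a) There are points $t_j\to t$, a bounded sequence $u_j\in E(t_j)$, a functional $y$ of norm $1$, and a $\gamma>0$ such that
$$\langle y,u_j\rangle\ge a+3\gamma\ \text{ for all }j,\qquad\text{where }a=\sup\{\langle y,u\rangle\mid u\in E(t)\}.$$
No $t_j$ equals $t$, so we may assume the $t_j$ distinct. For a small $\lambda>0$, the points $w_j=(1-\lambda)u_j+\lambda p(t_j)$ satisfy
$$\langle y,w_j\rangle\ge a+2\gamma,\qquad w_j+\lambda\epsilon B_Y\subset E(t_j).$$
Give $t_j$ probability $2^{-j}$, and let $H=\{u\mid\langle y,u\rangle\ge a+\gamma\}$. The function with value $(w_j,0)$ when $\xi_1=t_j$ lies in $\mathcal W\cap\mathcal N_\infty$.

A feasible $x\in\mathcal N_{\mathcal C}$ would have $x_1(t_j)\in E(t_j)\cap H$ for all $j$. In the limit $x_1(t)$ would belong to $E(t)\cap H$, which is empty.

(b) In finite dimensions a closed graph implies (1.5), as one sees by passing to a convergent subsequence. In a reflexive space a weakly closed graph implies (1.5) in the same way. This proves the two "if" statements.

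For the converses we construct lower semicontinuous multifunctions $E$ on $\Theta=\{0,1,\frac12,\dots\}$ to which (a) applies. The resulting measure is a product, hence laminary, and $D$ inherits the lower semicontinuity and the closedness properties of $E$. With $f(\xi,\cdot)=0$ on $D(\xi)$, the two sides of (1.3) are then $0$ and $+\infty$.

Suppose first that $Y$ is not reflexive. Take $\varphi\in Y^*$ of norm $2$; its kernel is not reflexive either. By a theorem of James [8], a nonreflexive space has sequences $(u_j)$ in its unit ball and $(\psi_i)$ in its dual unit ball such that
$$\psi_i(u_j)=\tfrac12\ \text{ for }i\le j,\qquad\psi_i(u_j)=0\ \text{ for }i>j.$$
Choose them for $\ker\varphi$. The continuous convex functions
$$q_j(u)=\operatorname{dist}(u,\operatorname{co}\{u_l\mid l\ge j\}),\qquad u\in Y,$$
increase to a limit $q(u)\le|u|+1$.

We claim that $q\ge\frac14$ on $Y$. If $q(u)<\frac14$, choose $c\in\operatorname{co}\{u_l\}$ with $|u-c|<\frac14$, and let $i$ exceed all indices occurring in $c$. Then choose $c'\in\operatorname{co}\{u_l\mid l\ge i\}$ with $|u-c'|<\frac14$. This gives the contradiction $\frac12=\psi_i(c'-c)\le|c'-c|<\frac12$.

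Define
$$E(1/j)=\{u\mid q_j(u)\le\varphi(u)\},\qquad E(0)=\{u\mid q(u)\le\varphi(u)\}.$$
The closed convex sets $E(1/j)$ decrease to $E(0)$. Hence $E$ is lower semicontinuous, and its graph is closed for the weak topology. If $|e|=1$ and $\varphi(e)\ge\frac32$, then $q\le10\le\varphi$ on $8e+B_Y$, so we may take $p\equiv8e$. Finally, $u_j\in E(1/j)$ and $\varphi(u_j)=0$, whereas $\varphi\ge\frac14$ on $E(0)$. Thus (1.5) fails for $y=-\varphi$. This settles both converses for nonreflexive $Y$.

There remains the closed graph condition in an infinite-dimensional reflexive space. By Riesz's lemma and reflexivity, $Y^*$ contains a weakly convergent sequence whose terms are at mutual distance at least $1$. Its successive differences $\psi_j$ are bounded, tend weakly to $0$, and have norm at least $1$. Choose a bounded sequence $w_j\in Y$ with $\psi_j(w_j)=1$, and choose $\varphi\in Y^*$ and $e\in Y$ with $\varphi(e)=1$. Passing to a subsequence, assume that $|\psi_j(e)|\le\frac12$ and $\varphi(w_j)\to\beta$. Define
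$$E(1/j)=\{u\mid\varphi(u)+\psi_j(u)\ge0\},\qquad E(0)=\{u\mid\varphi(u)\ge0\}.$$

The graph is closed, since $\psi_j\to0$ uniformly on compact sets. For $u\in E(0)$ and $\tau>0$, the point $u+\tau e$ lies in $E(1/j)$ for all large $j$, which gives lower semicontinuity. All the sets contain a fixed ball about $e$.

The bounded sequence $u_j=2w_j-(2\beta+1)e$ has $\varphi(u_j)\to-1$ and $\psi_j(u_j)\to2$. Hence $u_j\in E(1/j)$ for large $j$, and (1.5) again fails for $y=-\varphi$. ∎
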